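# Exact likelihood-free inference at positive tolerance in high-dimensional models

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free samplers that update one parameter at a time, using statistics sufficient for that parameter, are known to target the true posterior when the tolerance is zero. With continuous statistics such a chain never moves, and a positive tolerance biases it. We remove this restriction by giving each parameter a Gaussian auxiliary variable that records the mismatch of every accepted simulation. We prove that the resulting chain has the true posterior as its stationary marginal at every tolerance. It uses one simulation per iteration, never evaluates the likelihood, and converges under a smoothness condition whose constants need not be known. We further bound its error at a rate that is optimal in the number of simulations, and polynomial in the number of parameters when the likelihood-based sampler mixes in polynomial time. Finally, we show that memory is necessary: no chain on the parameters alone is exact for all smooth models at finite expected cost.

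## Significance Statement

Inference by simulation accepts parameter values whose simulated data resemble the observed data, and discards the remaining difference. This causes a bias that a longer run cannot remove. We show that the differences can be stored and used in later decisions so that the bias cancels exactly. The tolerance then affects the speed of the computation but not its answer.

---

Approximate Bayesian Computation (ABC) replaces likelihood evaluations by comparisons between simulated and observed summary statistics [2, 3]. Close matches become rare as the number of statistics grows, which is the main obstacle in models with many parameters.

Consider parameters $\theta=(\theta_1,\dots,\theta_n)\in\Theta=\prod_i\Theta_i$ with prior density $\pi$, and statistics $s$ with density $f(s|\theta)$. The target is the posterior
$$\nu(\theta)\propto\pi(\theta)f(s_{obs}|\theta).$$
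Let $T_i=T_i(s)\in\mathbb R^{m_i}$ have density $f_i(t|\theta)$, and put $t_i^*=T_i(s_{obs})$. Densities refer to fixed $\sigma$-finite measures, so discrete variables are included. Following Kousathanas *et al.* [1], we call $T_i$ *sufficient* for $\theta_i$ if
$$f(s_{obs}|\theta)=f_i(t_i^*|\theta)\,g_i(\theta_{-i}),\tag{1}$$
where $\theta_{-i}$ omits the $i$-th component. The choice $T_i=s$ always qualifies. Their algorithm, ABC-PaSS, repeats the following steps.

1. Draw an index $i$ with probability $p_i>0$.
2. Draw $\theta'$ from a proposal density $q_i(\theta'|\theta)$ that changes only component $i$.
3. Simulate $t=T_i(s)$ at $\theta'$. If $t$ is outside the window $B_i=\{t:\|t-t_i^*\|\le\delta_i\}$, stay at $\theta$ for this iteration.
4. Otherwise move to $\theta'$ with probability $\min(1,r)$, where
$$r=\frac{\pi(\theta')q_i(\theta|\theta')}{\pi(\theta)q_i(\theta'|\theta)}.$$

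Their main theorem states that $\nu$ is stationary if (1) holds and all $\delta_i=0$. For continuous statistics, however, step 3 then fails with probability one.

Three lines of work address positive tolerances. The first controls the error of approximate component-wise updates [5]. Clarté *et al.* [4] prove convergence of ABC-Gibbs under a total variation condition on its conditionals, and bound the effect of the tolerance for two blocks. Lin *et al.* [6] bound the stationary error of perturbed Gibbs samplers on finite spin systems under entropy factorization. In both cases the limit remains approximate.

The second line reinterprets or corrects the output. ABC is exact for a model with added noise [7], and can be post-corrected to a smaller tolerance [8]. Randomized debiasing gives unbiased but possibly negative likelihood estimates from a random number of simulations [9].

The third uses the exchange algorithm [10], which is exact with one simulation per step but requires the unnormalized likelihood. A fitted likelihood can be substituted [11], and the chain then inherits the error of the fit.

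## Exact ABC at positive tolerance

Here we extend the theorem of [1] to every tolerance. For each parameter we choose a measurable *feature map* $\Phi_i:\Theta\times B_i\to\ell^2$, where $\ell^2$ is the space of square-summable sequences. We assume that
$$f_i(t|\theta)=a_i(\theta)\,b_i(t,\theta_{-i})\exp\langle c_i,\Phi_i(\theta,t)\rangle\qquad(t\in B_i)\tag{2}$$
for some functions $a_i,b_i\ge0$ and some $c_i\in\ell^2$. None of $a_i,b_i,c_i$ is known to the algorithm. Condition (2) is automatic when $\delta_i=0$. We show in the next section that one fixed feature map makes it hold for all sufficiently smooth models.

The *mismatch* of a simulation $t$ made for the move $\theta\to\theta'$ is
$$z=\Phi_i(\theta',t)-\Phi_i(\theta,t)-\Phi_i(\theta',t_i^*)+\Phi_i(\theta,t_i^*).$$
It vanishes when $t=t_i^*$. We attach to each parameter a sequence $u_i$, its *ledger*, whose entries are initially independent standard normal variables, independent of $\theta^{(0)}$. Our algorithm, ABC-Ledger, keeps steps 1–3 and replaces step 4 by

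4′. With probability
$$h=\min\Big(1,\ r\exp\big(-\langle u_i,z\rangle-\tfrac12\|z\|^2\big)\Big),$$
move to $\theta'$ and replace $u_i$ by $u_i+z$. Otherwise change nothing.

We compare it with the *reference sampler*, which follows steps 1–2 by a Metropolis–Hastings decision based on the true likelihood. Its acceptance probability is denoted $h_0(\theta,\theta')$.

**Theorem 1.** *Assume (1) and (2), with any tolerances $\delta_i\in[0,\infty]$.*

*(i) ABC-Ledger is reversible with respect to*
$$\Pi=\nu\otimes\Gamma,\qquad\Gamma=\bigotimes_{i=1}^n\mathcal N(c_i,I).$$
*In particular, the stationary marginal of $\theta$ is exactly the posterior.*

*(ii) Suppose the reference sampler is ergodic. Suppose also that, for every $i$ and $\nu$-almost every $\theta$, the map $\Phi_i(\theta,\cdot)$ is continuous at $t_i^*$ and*
$$\mathbb P\big(\|T_i-t_i^*\|\le\min(\varepsilon,\delta_i)\,\big|\,\theta\big)>0\quad\text{for all }\varepsilon>0.$$
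*Let the law of $\theta^{(0)}$ be absolutely continuous with respect to $\nu$. Then for every $\varphi\in L^2(\nu)$,*
$$\frac1N\sum_{j<N}\varphi(\theta^{(j)})\to\nu(\varphi)\quad\text{almost surely}.$$
*If the rejection probability is positive at $\Pi$-almost every state, the law of $\theta^{(N)}$ also converges to $\nu$ in total variation.*

*(iii) If $\|\Phi_i\|\le\kappa$, then at stationarity a proposal $\theta\to\theta'$ is accepted with probability at least*
$$(1-2\kappa)\,h_0(\theta,\theta')\int_{B_i}\min\{f_i(t|\theta),f_i(t|\theta')\}\,dt.$$

All proofs are in the Appendix. With $\delta_i=0$ and $\Phi_i=0$, the algorithm is ABC-PaSS and part (i) is the theorem of [1]. Part (ii) concerns the chain as it is actually started, without knowledge of the $c_i$. In part (iii), any bounded feature map can be rescaled to make $\kappa$ small. For $\delta_i=\infty$, the integral is the overlap of the two sampling distributions, so no close match is required.

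The construction combines several earlier ideas. If $u_i$ were replaced by $c_i$ and the quadratic term dropped, step 4′ would be the exchange rule [10]. Storing a discrepancy in an auxiliary variable is the principle of Creutz's demon [12], and the quadratic term has the form of the penalty of Ceperley and Dewing [13]. Gaussian invariant laws for an accumulated potential are known for self-repelling processes [14, 15]. Our contribution is a ledger whose stationary law is centred at the unknown $c_i$, although its updates never involve $c_i$.

### Toy model 1: Normal mean

Let $s\sim\mathcal N(\theta,\sigma^2)$ with a flat prior, where the value of $\sigma^2$ is hidden in the simulator. The posterior variance is $\sigma^2$, whereas ABC-PaSS gives $\sigma^2+\delta^2/3$.

Condition (2) holds with the single feature $\Phi=\kappa\theta t$ and $c=1/(\kappa\sigma^2)$. The ledger is one number, and an accepted move adds $\kappa(\theta'-\theta)(t-s_{obs})$ to it. At stationarity $\theta\sim\mathcal N(s_{obs},\sigma^2)$ for every $\delta>0$, while $\kappa u\sim\mathcal N(1/\sigma^2,\kappa^2)$. The ledger thus holds a noisy estimate of the precision, and its noise causes no bias.

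## Features in high-dimensional models

A general choice of features is given by the Matérn family. For an integer $\alpha>d/2$ and $x\in\mathbb R^d$, let $\Psi(x)$ be the function
$$\omega\mapsto(1+\|\omega\|^2)^{-\alpha/2}(\cos\omega\cdot x,\ \sin\omega\cdot x),$$
rescaled to have norm $\kappa$ in $L^2(\mathbb R^d;\mathbb R^2)$. We identify this space with $\ell^2$ through an orthonormal basis. The map $\Psi$ is continuous, and has $k$ bounded continuous derivatives if $\alpha>d/2+k$.

**Theorem 2.** *Let $\Theta$ be a compact box and let the tolerances be finite.*

*(i) If $\log f_i$ is of class $C^\alpha$ near $\Theta\times B_i$, with $\alpha>(n+m_i)/2$, then (2) holds with $\Phi_i=\Psi(\theta,t)$.*

*(ii) Let $S=\{s:T_j(s)\in B_j\text{ for all }j\}$. Suppose that on $S$ all densities are positive and, for every $j$, the ratio $f(s|\theta)/f_j(T_j(s)|\theta)$ does not depend on $\theta_j$. Suppose that each pair $(T_i,T_j)$, $i\ne j$, maps $S$ onto $B_i\times B_j$. Fix $\theta^0\in\Theta$ and put*
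$$\ell_i(\theta_i,t)=\log f_i(t|\theta_i,\theta^0_{-i}).$$
*If $\ell_i$ is of class $C^\alpha$ near $\Theta_i\times B_i$, with $\alpha>(1+m_i)/2$, then (2) holds with $\Phi_i=\Psi(\theta_i,t)$. Moreover $\|c_i\|\le C\|\ell_i\|_{C^\alpha}/\kappa$, where $C$ depends only on $\alpha$, $m_i$ and the domains involved.*

Part (ii) shows that sufficiency itself reduces the dimension of the features. With one statistic per parameter, two continuous derivatives suffice for any $n$. Uniform bounds on the $\ell_i$ and their domains give $\sum_i\|c_i\|^2=O(n)$.

## Simulation cost in high-dimensional models

We next bound the error of a finite run, including the time the ledgers need to adapt. Let $\tau\ge1$ bound the relaxation time (inverse spectral gap) of the reference sampler. Let $\theta^{(0)}$ have density at most $e^D\nu$, and put
$$K=2+D+\sum_i\|c_i\|^2.$$
For a function $0\le\varphi\le1$, define
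$$\mathrm{err}_N=\mathbb E\,\Big|\frac1N\sum_{j<N}\varphi(\theta^{(j)})-\nu(\varphi)\Big|.$$

**Theorem 3.** *Assume (1) and (2), with Lebesgue densities $f_i$ and $m_i\le m$. Let $k\ge1$ be an integer and $0<\varepsilon_0\le\min(1,\delta_1,\dots,\delta_n)$. Suppose that, for all $i$ and $\theta$, on the ball $\|t-t_i^*\|\le\varepsilon_0$ we have $f_i(t|\theta)\ge f_{\min}>0$ and $\Phi_i(\theta,\cdot)$ has $k$ continuous derivatives of norm at most $L$. Then*
$$\mathrm{err}_N\le C\sqrt\tau\left(\frac{K^{1+m/2}}{N}\right)^{k/(2k+m)},$$
*where $C$ depends only on $k,m,L,f_{\min},\varepsilon_0$.*

Nothing in the algorithm is tuned to $N$. Rejection ABC with $m$ statistics and an optimally shrinking tolerance has error of order $N^{-2/(4+m)}$ [16]. Our rate is faster for every $k>2$, and $m$ counts only the statistics of a single parameter. For instance, if $m=1$, $\tau=O(n)$ and $K=O(n)$, with the other constants fixed, then error $\eta$ is reached after $O(n^{5/2+1/(2k)}\eta^{-2-1/k})$ simulations.

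### Toy model 2: General linear model

Let $s\sim\mathcal N(s_0+X\theta,\Sigma)$ with any prior, and put $\beta_i=\Sigma^{-1}X_i$, where $X_i\neq0$ is the $i$-th column of $X$. The only term of $\log f$ that involves both $\theta_i$ and $s$ is $\theta_i\beta_i^\top s$. Theorem 1 therefore applies with $T_i=s$, $\Phi_i=\kappa\theta_is$ and $c_i=\beta_i/\kappa$. No pilot estimate of $\beta_i$ is needed.

If instead $T_i$ is a nonzero multiple of the sufficient combination $\beta_i^\top s$ of [1], then (2) holds with the single feature $\kappa\theta_it$. In this situation the chain can be compared directly with the reference sampler.

**Theorem 4.** *Assume (1) and (2), with scalar $T_i$, Lebesgue densities $f_i$ and $\Phi_i=\kappa\theta_it$, $\kappa>0$. Suppose $0<\delta_i<\infty$ and $\kappa\delta_i|\theta_i'-\theta_i|\le1$ for all proposals. Put*
$$\lambda_i(\theta,\theta')=\frac{\delta_i}{20}\operatorname*{ess\,inf}_{t\in B_i}\min\{f_i(t|\theta),f_i(t|\theta')\}.$$
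*For every $\varphi\in L^2(\nu)$, the stationary asymptotic variance under ABC-Ledger is at most that under the reference sampler with acceptance probability $\lambda_ih_0$ in place of $h_0$. If all $\lambda_i\ge\lambda>0$, then for $0\le\varphi\le1$,*
$$\mathrm{err}_N\le\sqrt{\frac{\tau K}{\lambda N}}.$$

The asymptotic price of not knowing the likelihood is thus governed by the chance of hitting a fixed one-dimensional window. Normality is not required.

## Limits of likelihood-free samplers

Two lower bounds complete these results. Take $\Theta=\{0,1\}$ with a uniform prior, $s\in[-\frac12,\frac12]^m$ and $s_{obs}=0$. Let $\mathcal M$ be the class of models with smooth positive densities. ABC-Ledger with $\delta=1/2$ and $\Phi=\theta\Psi(t)$ is exact throughout $\mathcal M$.

**Theorem 5.** *(i) Consider a Markov chain on $\theta$ alone, whose transitions are computed by a fixed randomized rule from simulations, with a finite expected number of simulations per step. If it preserves the posterior for every model in $\mathcal M$, then it never moves.*

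*(ii) For every $k$ and $N$, any estimator of $\nu(1)$ based on $N$ simulations has mean absolute error at least $C^{-1}N^{-k/(2k+m)}$ on some model satisfying the hypotheses of Theorem 3. Here $C$, $\tau$, $K$ and the constants in those hypotheses are bounded independently of $N$.*

Part (i) rules out exactness through a different acceptance kernel, or through repeated simulation within a step. Part (ii) shows that the exponent of $N$ in Theorem 3 is optimal.

## Conclusion

Component-wise ABC was known to be exact only when simulations reproduce the observed statistics perfectly. We showed that recording the mismatches makes it exact at every tolerance, still with one simulation per iteration. The chain converges from an initial state that requires no knowledge of the likelihood.

Some limitations remain. At positive tolerance we need condition (2), and, as in [1], the statistics must be sufficient. The bound of Theorem 3 deteriorates with $m$, so low-dimensional statistics remain valuable, and we do not claim that its dependence on $n$ is optimal. Our costs count simulations, and we have not evaluated the method numerically.

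## Materials and methods

### Implementation

With finitely many features, each ledger is stored as a vector. With infinitely many, step 4′ needs only $\|z\|^2$ and
$$\langle u_i,z\rangle=\langle u_i^{(0)},z\rangle+\sum_l\langle z_l,z\rangle,$$
where the $z_l$ are the mismatches accepted so far for parameter $i$. Inner products of mismatches are sums of values of the kernel $\langle\Phi_i(\cdot),\Phi_i(\cdot)\rangle$. The variable $\langle u_i^{(0)},z\rangle$ is drawn from its Gaussian conditional law given those drawn earlier. Iteration $j$ then takes $O(j^2)$ arithmetic operations, and no truncation is involved.

## Appendix

We write $u=(u_1,\dots,u_n)$. During an update of component $i$, the shift $u+z$ acts only on $u_i$. The pairing $\langle u_i,z\rangle$ is the almost sure limit of its partial sums.

We use the Cameron–Martin theorem [17, Section 2.4]: for $z\in\ell^2$ and measurable $H\ge0$,
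$$\int H(u+z)\,\Gamma(du)=\int H(u)\,e^{\langle u_i-c_i,z\rangle-\|z\|^2/2}\,\Gamma(du).\tag{3}$$
In particular, the initial law of the ledgers is equivalent to $\Gamma$. Also, for bounded $H$, we have $H(\cdot+z)\to H$ in $L^1(\Gamma)$ as $\|z\|\to0$. This follows from (3) by approximating $H$ with bounded continuous functions of finitely many coordinates.

Let $P$ be the kernel of ABC-Ledger and $\mathcal E(F)=\langle F,(I-P)F\rangle_\Pi$ its Dirichlet form. The Dirichlet form of the reference sampler is
$$\mathcal E_0(G)=\frac12\sum_ip_i\iint M_i\,\big(G(\theta)-G(\theta')\big)^2\,d\theta\,d\theta_i',$$
where $M_i=\min\{\nu(\theta)q_i(\theta'|\theta),\ \nu(\theta')q_i(\theta|\theta')\}$. By the definition of $\tau$, we have $\mathrm{Var}_\nu G\le\tau\mathcal E_0(G)$.

**Proof for Theorem 1.** *Part (i).* Fix $i$, a pair with $\theta_{-i}=\theta'_{-i}$, and $t\in B_i$. Condition (2) gives
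$$f_i(t_i^*|\theta)f_i(t|\theta')=e^{\langle c_i,z\rangle}f_i(t_i^*|\theta')f_i(t|\theta).\tag{4}$$
Together with (1), this yields
$$\nu(\theta)q_i(\theta'|\theta)f_i(t|\theta')\,r\,e^{-\langle c_i,z\rangle}=\nu(\theta')q_i(\theta|\theta')f_i(t|\theta).\tag{5}$$

Under $\Pi$, the measure of accepted moves is
$$p_i\,\nu(\theta)q_i(\theta'|\theta)f_i(t|\theta')\,h\;d\theta\,d\theta_i'\,dt\,\Gamma(du).$$
Change variables to the midpoint $v=u+z/2$, and write $\zeta=v_i-c_i$. By (3), $\Gamma(du)$ becomes $e^{\langle\zeta,z\rangle/2-\|z\|^2/8}\,\Gamma(dv)$. Moreover,
$$h=\min\big(1,\ r\,e^{-\langle c_i,z\rangle}e^{-\langle\zeta,z\rangle}\big).$$
By (5), the measure is therefore $p_iW_i\,d\theta\,d\theta_i'\,dt\,\Gamma(dv)$, where
$$W_i=e^{-\|z\|^2/8}\min\Big\{\nu(\theta)q_i(\theta'|\theta)f_i(t|\theta')e^{\langle\zeta,z\rangle/2},\ \nu(\theta')q_i(\theta|\theta')f_i(t|\theta)e^{-\langle\zeta,z\rangle/2}\Big\}.$$

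The move leads from $(\theta,v-z/2)$ to $(\theta',v+z/2)$. Exchanging $\theta$ and $\theta'$ at fixed $(t,v)$ changes the sign of $z$. It therefore reverses the move and leaves $W_i$ unchanged. Rejections do not change the state, so detailed balance holds.

Writing $F_-=F(\theta,v-z/2)$ and $F_+=F(\theta',v+z/2)$, we also obtain
$$\mathcal E(F)=\frac12\sum_ip_i\int W_i\,(F_--F_+)^2\,d\theta\,d\theta_i'\,dt\,\Gamma(dv),\tag{6}$$
$$W_i\ge M_i\min\{f_i(t|\theta),f_i(t|\theta')\}\,e^{-\|z\|^2/8-|\langle\zeta,z\rangle|/2}.\tag{7}$$

*Part (ii).* We first show that every $F\in L^2(\Pi)$ with $PF=F$ depends on $u$ alone. Such an $F$ has $\mathcal E(F)=0$. Replacing it by $\arctan F$, we may assume it is bounded.

If $M_i>0$, then both $f_i(t_i^*|\theta)$ and $f_i(t_i^*|\theta')$ are positive. By (4), $f_i(t|\theta)>0$ then implies $f_i(t|\theta')>0$ on $B_i$. Hence (6) and (7) show that, for $M_i$-almost every pair and almost every $t\in B_i$ with $f_i(t|\theta)>0$,
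$$F(\theta,v-z/2)=F(\theta',v+z/2)\quad\text{for $\Gamma$-almost every }v.$$
By hypothesis, we can choose a sequence of such $t$ tending to $t_i^*$, and along it $\|z\|\to0$. Continuity of translations gives $F(\theta,\cdot)=F(\theta',\cdot)$ almost everywhere. By Fubini's theorem, $\mathcal E_0(F(\cdot,u))=0$ for almost every $u$. Since the reference sampler is ergodic, $F(\cdot,u)$ is constant.

Under $\Pi$, the variables $\theta$ and $u$ are independent. Thus $\varphi-\nu(\varphi)$ is orthogonal to all invariant functions. By the spectral theorem, its averages along the stationary chain tend to zero in $L^2$, and by Birkhoff's theorem they do so almost surely. Our initial law is absolutely continuous with respect to $\Pi$, so the almost sure convergence carries over.

Now suppose the rejection probability is positive. If $PF=-F$, then $F$ changes sign at almost every step of the stationary chain, including rejections, so $F=0$. Hence, for any bounded probability density $\rho$, the spectral theorem shows that $P^N\rho$ converges in $L^2(\Pi)$ to an invariant density. That density depends on $u$ alone, so its $\theta$-marginal is $\nu$. Since $P$ contracts $L^1(\Pi)$, approximation by bounded densities gives the claim for every initial density.

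*Part (iii).* The $\Gamma$-expectation of the exponential in (7) is the overlap of two unit-variance normal densities whose means differ by $\|z\|$. It is at least $1-\|z\|/\sqrt{2\pi}\ge1-2\kappa$, because $\|z\|\le4\kappa$. Integrate (7) over $v$ and $t$, and use $M_i=\nu(\theta)q_i(\theta'|\theta)h_0$. $\square$

**Proof for Theorem 2.** Let $\ell$ be of class $C^\alpha$ near a compact subset of $\mathbb R^d$. After multiplication by a smooth cutoff equal to one on that set, $(1+\|\omega\|^2)^{\alpha/2}\hat\ell(\omega)$ is square integrable, with norm at most $C\|\ell\|_{C^\alpha}$. Fourier inversion then gives $\ell=\langle c,\Psi\rangle$ on the set, with $\|c\|\le C\|\ell\|_{C^\alpha}/\kappa$. This proves (i), with $a_i=b_i=1$.

For (ii), put
$$\Delta(t,\theta)=\log f_i(t|\theta)-\log f_i(t|\theta_i^0,\theta_{-i}).$$
By sufficiency of $T_i$, on $S$ we have
$$\Delta(T_i(s),\theta)=\log f(s|\theta)-\log f(s|\theta_i^0,\theta_{-i}).$$
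Let $\tilde\theta$ differ from $\theta$ only in a component $j\ne i$. Then
$$\Delta(T_i(s),\theta)-\Delta(T_i(s),\tilde\theta)=\log\frac{f(s|\theta)}{f(s|\tilde\theta)}-\log\frac{f(s|\theta_i^0,\theta_{-i})}{f(s|\theta_i^0,\tilde\theta_{-i})}.$$
The left side depends on $s$ only through $T_i$. By sufficiency of $T_j$, the right side depends on $s$ only through $T_j$. As the pair ranges over $B_i\times B_j$, both sides are constant in $s$.

Changing the components $j\ne i$ to $\theta_j^0$ one at a time, we find that $\Delta(t,\theta)-\Delta(t,(\theta_i,\theta_{-i}^0))$ does not depend on $t$. Call it $\log a_i(\theta)$. Then
$$f_i(t|\theta)=a_i(\theta)\,\frac{f_i(t|\theta_i^0,\theta_{-i})}{f_i(t|\theta^0)}\,e^{\ell_i(\theta_i,t)},$$
and the first paragraph applies to $\ell_i$. $\square$

The next lemma uses the standard Feynman–Kac and entropy inequalities. For $F\in L^2(\Pi)$, write $G_F(\theta)=\big(\int F(\theta,u)^2\,\Gamma(du)\big)^{1/2}$.

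**Lemma.** *Let $\Lambda\ge1$ and let $R\ge0$ be bounded. Suppose that for all nonnegative $F\in L^2(\Pi)$,*
$$\mathrm{Var}_\nu(G_F)\le\Lambda\mathcal E(F)+\Pi(RF^2).$$
*Then $\mathrm{err}_N^2\le\Lambda K/N+3\|R\|_{L^K(\Pi)}$.*

**Proof.** Put $\bar\varphi=\varphi-\nu(\varphi)$, and let $F\ge0$ with $\Pi(F^2)=1$. The total variation distance between $G_F^2\nu$ and $\nu$ is at most $\sqrt{1-\nu(G_F)^2}=\sqrt{\mathrm{Var}_\nu G_F}$. So for every $x>0$,
$$|\Pi(\bar\varphi F^2)|\le x+\frac{\Lambda\mathcal E(F)+\Pi(RF^2)}{4x}.$$
The two functions
$$V_\pm=\frac{4x(\pm\bar\varphi-x)-R}{\Lambda}$$
therefore satisfy $V_\pm\le1$ and $\Pi(V_\pm F^2)\le\mathcal E(F)$ for all $F\ge0$.

For $V=V_\pm$, it follows that
$$\langle F,PF\rangle_\Pi\le\Pi((1-V)F^2)\le\Pi(e^{-V}F^2).$$
The operator $Q=e^{V/2}Pe^{V/2}$ is self-adjoint and preserves positivity, so this inequality gives $\|Q\|\le1$. For the stationary chain $Z_j=(\theta^{(j)},u^{(j)})$ we get
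$$\mathbb E_\Pi\exp\sum_{j<N}V(Z_j)=\langle e^{V/2},Q^{N-1}e^{V/2}\rangle_\Pi\le e.$$

Let $\rho$ be the density of our initial law with respect to $\Pi$. Its relative entropy is at most $D+\frac12\sum_i\|c_i\|^2\le K-2$. The relative entropy between the two path laws is the same. The entropy inequality thus gives, for our chain,
$$\mathbb E\max_\pm\sum_{j<N}V_\pm(Z_j)\le K-2+\log(2e)\le K.$$
By (3),
$$\|\rho\|_{K/(K-1)}\le\exp\Big(\frac DK+\frac{\sum_i\|c_i\|^2}{2(K-1)}\Big)\le e.$$
Hölder's inequality then gives $\mathbb ER(Z_j)\le3\|R\|_K$ for every $j$. Combining these bounds,
$$\mathrm{err}_N\le x+\frac{\Lambda K/N+3\|R\|_K}{4x}.$$
Minimizing over $x$ proves the lemma. $\square$

**Proof for Theorem 3.** Throughout, $C$ depends only on the constants listed in the theorem. Take $0<\varepsilon\le\varepsilon_0$ with $8KL^2\varepsilon^2\le1$. On the ball $\|t-t_i^*\|\le\varepsilon$ we then have $\|z\|\le2L\varepsilon$ and $2K\|z\|^2\le1$.

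Choose a bounded function $w$, supported in the unit ball of $\mathbb R^{m_i}$, with integral one and vanishing moments of orders $1,\dots,k-1$. Put $w_\varepsilon(t)=\varepsilon^{-m_i}w((t-t_i^*)/\varepsilon)$. For fixed $i,\theta,\theta'$ and $\xi=u_i-c_i$, define
$$Y=e^{-\langle\xi,z\rangle/2-\|z\|^2/8},\qquad\chi=\mathbf 1\big\{|\langle\xi,z\rangle+\tfrac12\|z\|^2|\le1\big\},\qquad A_{\theta\theta'}(u)=\int w_\varepsilon\chi Y\,dt.$$
In midpoint coordinates, $\chi=\mathbf 1\{|\langle\zeta,z\rangle|\le1\}$. Since $\chi Y\le e^{5/8}<2$, the function $A_{\theta\theta'}$ is bounded by $C$.

*Step 1: $A_{\theta\theta'}$ is close to one.* We claim that
$$\|1-A_{\theta\theta'}\|_{L^{2K}(\Gamma)}\le C(K\varepsilon^2)^{k/2}.\tag{8}$$
First replace $z$ by its projection on finitely many coordinates, so that $Y$ is $C^k$ in $t$ for every $u$. We have
$$\|Y\|_{4K}=e^{(4K-1)\|z\|^2/8}\le C.$$
By Gaussian moment bounds, each $t$-derivative of $\log Y$ of order $1,\dots,k$ has $L^{4kK}$ norm at most $C\sqrt K$. A $k$-th derivative of $Y$ equals $Y$ times a sum of products of at most $k$ such derivatives. By Hölder's inequality, its $L^{2K}$ norm is at most $CK^{k/2}$.

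Since $Y=1$ at $t_i^*$, Taylor's formula and the vanishing moments of $w$ give
$$\Big\|1-\int w_\varepsilon Y\,dt\Big\|_{2K}\le C(K\varepsilon^2)^{k/2}.$$
The constant does not depend on the projection. The projected $Y$ converges to $Y$ in $L^{2K}$, boundedly in $t$, so the bound holds for $z$ itself.

Finally, $1-\chi\le|\langle\xi,z\rangle+\frac12\|z\|^2|^k$. Hölder's inequality gives $\|(1-\chi)Y\|_{2K}\le C(K\varepsilon^2)^{k/2}$, and (8) follows.

*Step 2: comparison of Dirichlet forms.* Let $F\ge0$ and $G=G_F$. By (3),
$$\iint w_\varepsilon\chi F_-^2\,dt\,\Gamma(dv)=\int F(\theta,u)^2A_{\theta\theta'}(u)\,\Gamma(du).$$
The same holds for $F_+$, with $\theta$ and $\theta'$ exchanged. Hence
$$\begin{aligned}G(\theta)^2-G(\theta')^2={}&\iint w_\varepsilon\chi\,(F_-^2-F_+^2)\,dt\,d\Gamma\\&+\int F(\theta,\cdot)^2(1-A_{\theta\theta'})\,d\Gamma-\int F(\theta',\cdot)^2(1-A_{\theta'\theta})\,d\Gamma.\end{aligned}$$
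Since $\chi Y\le2$, we also have $\iint|w_\varepsilon|\chi F_-^2\le CG(\theta)^2$ and $\iint|w_\varepsilon|\chi F_+^2\le CG(\theta')^2$. Apply the Cauchy–Schwarz inequality to each of the three terms, divide by $G(\theta)+G(\theta')$, and square. This gives
$$\begin{aligned}(G(\theta)-G(\theta'))^2\le{}&C\iint|w_\varepsilon|\chi\,(F_--F_+)^2\,dt\,d\Gamma\\&+3\int F(\theta,\cdot)^2(1-A_{\theta\theta'})^2\,d\Gamma+3\int F(\theta',\cdot)^2(1-A_{\theta'\theta})^2\,d\Gamma.\end{aligned}$$

By (7), $M_i|w_\varepsilon|\chi\le C\varepsilon^{-m}W_i$. Integrate the last inequality against $\frac12\sum_ip_iM_i$. Using (6), the symmetry of $M_i$, and $M_i\le\nu(\theta)q_i(\theta'|\theta)$, we obtain
$$\mathcal E_0(G)\le C\varepsilon^{-m}\mathcal E(F)+\Pi(R_0F^2),$$
where
$$R_0(\theta,u)=3\sum_ip_i\int q_i(\theta'|\theta)\big(1-A_{\theta\theta'}(u)\big)^2\,d\theta_i'.$$
The function $R_0$ is bounded. By (8) and Jensen's inequality, $\|R_0\|_K\le C(K\varepsilon^2)^k$.

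*Step 3: choice of $\varepsilon$.* The lemma, with $\Lambda=C\tau\varepsilon^{-m}$ and $R=\tau R_0$, gives
$$\mathrm{err}_N^2\le C\tau\Big(\frac{K}{N\varepsilon^m}+(K\varepsilon^2)^k\Big).$$
Put $x=(K^{1+m/2}/N)^{1/(2k+m)}$. If $x\le\min(\varepsilon_0,1/(\sqrt8L))$, then $\varepsilon=x/\sqrt K$ is admissible, and both terms in the bracket equal $x^{2k}$. Otherwise the theorem follows from $\mathrm{err}_N\le1$ after enlarging $C$. $\square$

**Proof for Theorem 4.** We compare Dirichlet forms along paths, in the manner of [19]. Fix $i$, a pair $\theta\ne\theta'$ and the other ledgers. Use the scalar coordinate $x=u_i-c_i$, whose density is the standard normal density $\gamma$.

Put $\eta=\kappa\delta_i|\theta_i'-\theta_i|\le1$. As $t$ ranges over $B_i$, the mismatch $z$ ranges over $[-\eta,\eta]$, with $dt=\delta_i\,dz/\eta$. In the coordinates $x$ and $x'=x+z$, (7) shows that the integral over $t$ and $v_i$ in (6) is at least $20\lambda_iM_iJ$, where
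$$J=\frac1\eta\iint_{|x-x'|\le\eta}\min\{\gamma(x),\gamma(x')\}\,\big(F(\theta,x)-F(\theta',x')\big)^2\,dx\,dx'.$$

Let $I(x)=[x-\eta,x]$ for $x\ge0$, and $I(x)=[x,x+\eta]$ for $x<0$. Every $y\in I(x)$ satisfies $y^2\le x^2+1$, so $\gamma(x)\le\sqrt e\,\gamma(y)$. For $x_1,x_2\in I(x)$, consider the path
$$(\theta,x)\to(\theta',x_1)\to(\theta,x_2)\to(\theta',x).$$
The quantity $(F(\theta,x)-F(\theta',x))^2$ is at most three times the sum of the three squared increments along this path. Average over $x_1,x_2\in I(x)$ and integrate against $\gamma(x)\,dx$.

The first and last increments each contribute at most $\sqrt e\,J$. The middle one contributes at most $2\sqrt e\,J$, because $|x_1-x_2|\le\eta$ and the set of $x$ with $x_1\in I(x)$ has measure at most $2\eta$. Hence
$$\int\big(F(\theta,x)-F(\theta',x)\big)^2\gamma(x)\,dx\le12\sqrt e\,J\le20J.$$
Let $\mathcal E_\lambda$ be the Dirichlet form of the reference sampler with acceptance probability $\lambda_ih_0$. We have shown that
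$$\mathcal E(F)\ge\int\mathcal E_\lambda(F(\cdot,u))\,\Gamma(du).\tag{9}$$

For a reversible chain and a centred function $\varphi$, the asymptotic variance $\lim_NN\,\mathrm{Var}(N^{-1}\sum_{j<N}\varphi)$ equals
$$2\sup_F\{2\langle\varphi,F\rangle-\mathcal E(F)\}-\|\varphi\|^2,$$
possibly infinite, by the spectral theorem (see [18]). Insert (9) and bound the supremum separately for each $u$. This proves the first claim.

If all $\lambda_i\ge\lambda$, then (9) and the triangle inequality in $L^2(\Gamma)$ give $\mathcal E(F)\ge\lambda\mathcal E_0(G_F)$. The lemma with $\Lambda=\tau/\lambda$ and $R=0$ proves the second claim. $\square$

**Proof for Theorem 5.** We use the standard two-point method [20]. Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$. For $0\le a\le\frac12$ and $0<\varepsilon\le\frac12$, let
$$f(t|0)=1,\qquad f(t|1)=1+a\psi(t/\varepsilon).$$
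The posterior odds of $\theta=1$ are $1+a$.

Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, one simulation has relative entropy at most $a^2\varepsilon^m\int\psi^2$ from the model with $a=0$ to this model. Consider a procedure that uses on average at most $N$ simulations when $a=0$. By the chain rule and Pinsker's inequality, its output laws under the two models differ in total variation by at most
$$Ca\sqrt{N\varepsilon^m}.\tag{10}$$

For (i), let $P_{01}$ and $P_{10}$ be the transition probabilities. Invariance requires $P_{01}=(1+a)P_{10}$. When $a=0$, they have a common value $P_*$. Taking $a=\frac12$ and using (10) gives $P_*\le C\sqrt{N\varepsilon^m}$. Letting $\varepsilon\to0$ shows that $P_*=0$. Under any model in $\mathcal M$, the law of finitely many simulations is absolutely continuous with respect to that under the uniform model. The chain therefore never moves under any model in $\mathcal M$.

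For (ii), take $a=\varepsilon^k$ and $\varepsilon=c_0N^{-1/(2k+m)}$, with $c_0$ small enough that (10) is at most $\frac12$. The two values of $\nu(1)$ differ by at least $a/5$. The two mean absolute errors therefore sum to at least $a/10$.

Both models satisfy (2) with $\delta=\frac12$, $c\in\{0,1\}$ and
$$\Phi(\theta,t)=\theta\log\big(1+\varepsilon^k\psi(t/\varepsilon)\big).$$
The derivatives of this feature up to order $k$ are bounded uniformly in $\varepsilon$, and $f\ge\frac12$. Always proposing the other parameter value allows $\tau=1$, and a uniform initial value keeps $K$ bounded. $\square$

## References

1. Kousathanas A, Leuenberger C, Helfer J, Quinodoz M, Foll M, Wegmann D (2015) Likelihood-free inference in high-dimensional models. arXiv:1507.08612.
2. Beaumont MA, Zhang W, Balding DJ (2002) Approximate Bayesian computation in population genetics. *Genetics* 162.
3. Marjoram P, Molitor J, Plagnol V, Tavaré S (2003) Markov chain Monte Carlo without likelihoods. *Proc Natl Acad Sci USA* 100.
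4. Clarté G, Robert CP, Ryder RJ, Stoehr J (2021) Componentwise approximate Bayesian computation via Gibbs-like steps. *Biometrika* 108.
5. Rodrigues GS, Nott DJ, Sisson SA (2020) Likelihood-free approximate Gibbs sampling. *Stat Comput* 30.
6. Lin N, Smith A, Zhao YQ (2026) Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
7. Wilkinson RD (2013) Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. *Stat Appl Genet Mol Biol* 12.
8. Vihola M, Franks J (2020) On the use of approximate Bayesian computation Markov chain Monte Carlo with inflated tolerance and post-correction. *Biometrika* 107.
9. Tran M-N, Kohn R (2015) Exact ABC using importance sampling. arXiv:1509.08076.
10. Murray I, Ghahramani Z, MacKay DJC (2006) MCMC for doubly-intractable distributions. *Proc 22nd Conf on Uncertainty in Artificial Intelligence*.
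11. Pacchiardi L, Dutta R (2022) Score matched neural exponential families for likelihood-free inference. *J Mach Learn Res* 23.
12. Creutz M (1983) Microcanonical Monte Carlo simulation. *Phys Rev Lett* 50.
13. Ceperley DM, Dewing M (1999) The penalty method for random walks with uncertain energies. *J Chem Phys* 110.
14. Tarrès P, Tóth B, Valkó B (2012) Diffusivity bounds for 1D Brownian polymers. *Ann Probab* 40.
15. Benaïm M, Gauthier C-E (2017) Self-repelling diffusions on a Riemannian manifold. *Probab Theory Relat Fields* 169.
16. Barber S, Voss J, Webster M (2015) The rate of convergence for approximate Bayesian computation. *Electron J Stat* 9.
17. Bogachev VI (1998) *Gaussian Measures*. American Mathematical Society.
18. Kipnis C, Varadhan SRS (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun Math Phys* 104.
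19. Diaconis P, Saloff-Coste L (1993) Comparison theorems for reversible Markov chains. *Ann Appl Probab* 3.
20. Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.
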